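# Online Sampling from Log-Concave Posteriors in Polylogarithmic Memory and Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex functions $f_0,\dots,f_T$ on $\mathbb R^d$ arrive one at a time, and each arrival calls for a fresh sample from $\pi_t\propto e^{-(f_0+\dots+f_t)}$. Lee, Mangoubi and Vishnoi achieved $\mathrm{polylog}(T)$ gradient evaluations per epoch when the functions are smooth and $\pi_t$ shrinks at rate $t^{-1/2}$ in every direction. Their algorithm stores all the data.

We give a one-pass algorithm whose *memory* is also polylogarithmic in $T$. It maintains an explicit log-concave density within total variation distance $\varepsilon$ of $\pi_t$. A variant that keeps the data has cost polylogarithmic in both $T$ and $1/\varepsilon$. Neither needs smoothness, good conditioning or a concentration rate, and both allow hard constraints and adaptively collected data.

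The results apply to every well-specified log-concave model whose Hellinger distance grows at most linearly along rays. This includes linear regression with arbitrary log-concave noise, prior and adaptive design, even when the posterior never becomes Gaussian. For generalized linear models, a Bayesian analysis shows that retaining $\widetilde O(d^2/\varepsilon^2)$ observations suffices. Lower bounds show that a growth condition is necessary. The main technical point is that normalization and log-concavity of a likelihood together limit how nonlinear the data can be where the posterior lives.

## 1 Introduction

We study the online sampling problem of Lee, Mangoubi and Vishnoi [LMV19]. We allow the value $+\infty$, so that a function can encode a constraint.

**Problem 1.1.** Let $f_0,\dots,f_T:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be convex, and write $F_t=f_0+\dots+f_t$. At epoch $t$ an oracle for $f_t$ arrives. Output a point whose law, given the past, is within total variation (TV) distance $\varepsilon$ of $\pi_t\propto e^{-F_t}$.

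The following settings motivate the problem.

- **Streaming Bayesian inference.** Here $e^{-f_0}$ is a prior and $e^{-f_t}$ is the likelihood of one observation. For a linear Gaussian model, the Kalman filter tracks the posterior with time per epoch and memory independent of $t$. Most other models have no sufficient statistic of fixed dimension.
- **Thompson sampling.** Each posterior sample determines the next experiment. The data are adaptive, and the posterior shrinks at very different rates in different directions.
- **Constrained and non-regular models.** With a flat prior and uniform noise, a regression posterior is uniform on a polytope. With a constrained prior, the true parameter may lie on the boundary. In neither case is the posterior asymptotically Gaussian.

The result of [LMV19] makes the time per epoch polylogarithmic in $T$ for smooth, well-conditioned problems, using memory linear in $T$. That paper leaves ill-conditioned and compactly supported targets as open problems. Behind these is a broader question: which log-concave models admit something like a Kalman filter?

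We show that a single scale-free condition is enough. If the Hellinger distance from the true model grows at most linearly along rays, the posterior can be tracked in one pass, with memory and time per epoch polynomial in $d$, $\log T$ and $1/\varepsilon$. The condition holds automatically for all location families, and whenever likelihood ratios are bounded. This covers all three settings above, and answers both open problems for such models. We also show that without a growth condition the question about compact support has a negative answer.

The algorithm replaces each new function by its tangent, and keeps the remainder with probability proportional to its size near the current posterior. The main work is to show that these sizes have a polylogarithmic sum.

## 2 Algorithm and results

### 2.1 Assumptions

An oracle for $f$ returns $f(x)$. It also returns a subgradient if $x$ is interior to the domain of $f$, and a separating hyperplane otherwise. We count real arithmetic operations. *Retaining* $f_t$ means keeping its oracle, which in applications means keeping one observation. A function that is not retained is never queried again. Each $f_t$ may depend on everything that happened before epoch $t$, including the algorithm's coins.

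A distribution with mean $m$ and covariance $\Sigma$ has ellipsoids
$$E(a)=\{m+\Sigma^{1/2}u:\|u\|\le a\}.$$
Write $m_t,\Sigma_t,E_t(a)$ for these objects under $\pi_t$. The *nonlinearity* of $f$ on a set $Q$ is
$$\mathrm{nl}(f;Q)=\min\Big\{1,\ \inf_{g\text{ affine}}\ \sup_Q|f-g|\Big\}.$$

Fix $\varepsilon,\delta\in(0,1/2]$ and $R,\rho\ge1$. Let $C_0\ll C_1\ll C_2\ll C_3\ll C_4$ be large absolute constants, and put
$$\ell=\Big\lceil C_4\log\frac{dTR\rho}{\varepsilon\delta}\Big\rceil,\qquad \lambda=C_3\rho^2d\ell .$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1 (Numerical range).** For all $t$, $\|m_t\|\le R$ and $R^{-2}I\preceq\Sigma_t\preceq R^2I$.

**Assumption 2 (Drift).** For all $s\le t$, $E_t(1)\subseteq E_s(\rho)$.

**Assumption 3 (Total nonlinearity).** $\sum_{t\ge1}\mathrm{nl}(f_t;E_{t-1}(\lambda))\le S$, where $1\le S\le T$.

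Only $\log R$ enters our bounds. Assumptions 2 and 3 are affine invariant and involve no derivatives. The hypotheses of [LMV19] imply all three, with $\rho$ and $S$ polylogarithmic in $T$ (Appendix A). The algorithms are given $R$, $\rho$ and $S$.

### 2.2 Algorithm for online sampling

The algorithm keeps an empirical mean $\hat m_t$ and covariance $\hat\Sigma_t$, with ellipsoids $\hat E_t$. It computes $\hat E_0$ from samples of $\pi_0$. The *offline sampler* is any polynomial-time sampler for log-concave densities (Fact C.3).

**Algorithm 1 (Streaming sampler).** Set $K=Cd\ell S/\varepsilon^2$. At epoch $t\ge1$, do the following.

1. *(Window)* Let $P_t$ be the convex hull of the $2d$ points $\hat m_{t-1}\pm C_2\rho^2d\ell\,\hat\Sigma_{t-1}^{1/2}e_j$. Let $\Omega_t=\hat E_{t-1}(C_1\rho\sqrt d\,\ell)$.
2. *(Weight)* If $f_t$ is infinite at a vertex of $P_t$, set $w_t=1$. Otherwise let $g_t$ be a tangent to $f_t$ at $\hat m_{t-1}$, and set
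$$r_t=f_t-g_t\ge0,\qquad w_t=\min\{1,\max_{P_t}r_t\}.$$
The maximum is attained at a vertex. Call $t$ *heavy* if $w_t=1$ and *light* otherwise.
3. *(Subsample)* If $t$ is heavy, retain $f_t$. If it is light, add $g_t$ to a running affine sum and draw $N_t\sim\mathrm{Poisson}(Kw_t)$. Retain $(f_t,g_t,w_t,N_t)$ only if $N_t>0$.
4. *(Summary)* Let $\hat\pi_t\propto e^{-\hat F_t}\mathbf 1_{\Omega_t}$, where, with sums over $1\le s\le t$,
$$\hat F_t=f_0+\sum_{s\text{ heavy}}f_s+\sum_{s\text{ light}}g_s-\sum_{s\text{ light},\,N_s>0}N_s\log\Big(1-\frac{r_s}{Kw_s}\Big).\tag{1}$$
5. *(Output)* Draw $\mathrm{poly}(d,\ell)$ independent samples from $\hat\pi_t$ with the offline sampler. Output one, and use the others to compute $\hat E_t$.

The function $u\mapsto-\log(1-u)$ is convex and increasing, so $\hat\pi_t$ is log-concave.

**Algorithm 2 (High-accuracy sampler).** Set $K=4S+1$. Carry out Steps 1 and 2, maintain the affine sum, and retain every function. To produce each sample in Step 5, start at any $x\in\Omega_t$ and repeat the following $\ell$ times.

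1. For all light $s\le t$, draw independent $N_s\sim\mathrm{Poisson}(Kw_s-r_s(x))$.
2. Draw a new $x$ from the density $\hat\pi_t$ defined by these counts.

Section 5.3 implements the first step without reading all the functions.

### 2.3 Result in the online setting

**Theorem 2.1 (Online sampling).** The following guarantees hold for as long as the functions received satisfy Assumptions 1–3.

**(a)** With probability at least $1-\delta$, at every epoch Algorithm 1 retains $O(d\ell S^2/\varepsilon^2)$ functions, and both $\hat\pi_t$ and the law of its output given the past and the summary are within TV distance $\varepsilon$ of $\pi_t$. Its memory, and its operations and oracle calls per epoch, are $\mathrm{poly}(d,S,\ell)/\varepsilon^2$.

**(b)** Take $\varepsilon=\delta$. Algorithm 2 uses $\mathrm{poly}(d,S,\ell)$ operations and oracle calls per epoch. It can be coupled with an ideal process that draws a fresh exact sample from $\pi_t$ at each epoch, so that all outputs agree with probability at least $1-\delta$.

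The costs hold at each epoch and are not amortized. Even under the hypotheses of [LMV19], part (a) reduces the memory from linear to polylogarithmic in $T$.

### 2.4 Application to well-specified Bayesian models

Let $\pi_0$ be a log-concave prior density, possibly supported on a convex subset of $\mathbb R^d$. At epoch $t$ an *experiment* $p_t(y\mid\theta)$ is chosen as an arbitrary function of the past. It is a probability density in $y$ for each $\theta\in\mathbb R^d$, and log-concave in $\theta$ for each $y$. We observe $y_t\sim p_t(\cdot\mid\theta_*)$ and set $f_t=-\log p_t(y_t\mid\cdot)$. Random covariates may be included in $y$.

The squared Hellinger distance from the truth is
$$h_t(v)=1-\int\sqrt{p_t(y\mid\theta_*)\,p_t(y\mid\theta_*+v)}\,dy .$$
Let $D,R_0,\Delta\ge1$.

**Assumption 4 (Hellinger growth).** $h_t(av)\le Da^2h_t(v)$ for all $t$, all $v$ and all $|a|\ge1$.

**Assumption 5 (Range and prior mass).** We have $h_t(v)\le R_0\|v\|$ and $\|\theta_*\|\le R_0$, and $\pi_0$ satisfies Assumption 1 with $R_0$. The ball of radius $r=\delta/(400dR_0T^2)$ around $\theta_*$ has prior mass at least $e^{-\Delta}$.

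Only $\log R_0$ enters the bounds. For a uniform prior on a convex body, $\Delta=O(d\log(dTR_0/\delta))$ at every point, including boundary points.

Appendix A verifies Assumption 4 in the following cases.

- Observations $y_t=A_t\theta+\text{noise}$, with any log-concave noise density and any adaptively chosen matrices. Here $D=4$.
- Any model with $p_t(y\mid\theta)\le Mp_t(y\mid\theta_*)$ for all $y,\theta$. Here $D=O(M)$. Examples are logistic, probit, multiclass and ordinal regression, when every outcome has probability at least $1/M$ under $\theta_*$.
- Logistic regression with random covariates, under the conditions of [LMV19].

**Theorem 2.2 (Well-specified models).** Fix any $\theta_*$ satisfying Assumptions 4 and 5. With probability at least $1-\delta$, Assumptions 1–3 hold with
$$\log R,\ \rho,\ S\ \le\ \mathrm{poly}\big(d,D,\Delta,\log(TR_0/\varepsilon\delta)\big).$$

Thus Theorem 2.1 applies to all these models. In particular, Thompson sampling run with Algorithm 2 takes the same actions as exact Thompson sampling with probability at least $1-2\delta$, at polylogarithmic cost per round.

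The polynomial in Theorem 2.2 has high degree. For generalized linear models we obtain a small explicit bound.

**Theorem 2.3 (Generalized linear models).** Suppose that $p_t(\cdot\mid\theta)$ depends on $\theta$ only through $\langle a_t,\theta\rangle$, where the unit vector $a_t$ is known before $y_t$ is drawn. Let $\theta_*\sim\pi_0$. Suppose Assumptions 4 and 5, other than the prior mass condition, hold at every point of the support of $\pi_0$.

With probability at least $0.9$, a variant of Algorithm 1 maintains $\|\hat\pi_t-\pi_t\|_{\rm TV}\le\varepsilon$ for all $t$ while retaining
$$O\big(D^2d^2\varepsilon^{-2}\log^6(dTR_0/\varepsilon)\big)$$
observations. Its time per epoch is polynomial in this quantity.

Finally, Assumptions 3 and 4 cannot be omitted.

**Theorem 2.4 (Hardness).** There is an absolute constant $\varepsilon_0>0$ with the following properties.

**(a)** There are well-specified logistic models with $d=O(\log^3T)$ and $D=T^{O(1)}$ for which any summary that determines $\pi_T$ to TV error $\varepsilon_0$, with probability $2/3$, needs $\Omega(T)$ bits.

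**(b)** There are sequences of convex constraints with $d=O(\log^2T)$, satisfying Assumptions 1 and 2 with $R=\mathrm{poly}(d)$ and $\rho=O(1)$, on which Problem 1.1 with error $\varepsilon_0$ needs $\Omega(T/\log^3T)$ expected oracle calls per epoch on average. This holds even with unlimited memory.

## 3 Related work

**Online sampling.** Narayanan and Rakhlin [NR17] track log-concave distributions on a convex body with a random walk, each step of which evaluates all of $F_t$. Sequential Monte Carlo for static parameters [Cho02] revisits all the data when it refreshes its particles. The closest work is [LMV19], which uses Langevin dynamics with cached gradients. Ohn [Ohn26] studies online learning with approximate posteriors and reviews recent one-pass methods, whose guarantees concern estimation rates or Gaussian limits. Our guarantee concerns the exact posterior, whatever its shape.

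| Algorithm | Oracle calls per epoch | Functions retained | Assumptions |
|---|---|---|---|
| [NR17] | at least linear in $T$ | all | slowly changing densities |
| [LMV19] | $\mathrm{polylog}(T/\varepsilon)/\varepsilon^{6}$ | all | smoothness, $t^{-1/2}$ concentration and drift |
| **Algorithm 1** | $\mathrm{polylog}(T/\varepsilon)/\varepsilon^{2}$ | $\mathrm{polylog}(T/\varepsilon)/\varepsilon^{2}$ | Assumptions 1–3 |
| **Algorithm 2** | $\mathrm{polylog}(T/\varepsilon)$ | all | Assumptions 1–3 |

*Table 1. Dependence on parameters other than $T$ and $\varepsilon$ is omitted.*

**Coresets and approximate sufficient statistics.** Bayesian coresets summarize data by a weighted subset [HCB16, Cam24]. Polynomial approximation gives approximate sufficient statistics for smooth generalized linear models [HAB17]. Our retention rule follows the ideas of sensitivity sampling [LS10] and online row sampling [CMP16]. Those methods control a relative error, whereas TV accuracy calls for a small additive error in $F_t$. We know of no earlier one-pass guarantee in TV with polylogarithmic memory for a class of posteriors of this generality.

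**Variance reduction techniques.** Subtracting a local approximation before subsampling is standard [BDH17]. The factors in (1) are those of the Poisson estimator [BPRF06]. The auxiliary variables of Algorithm 2 are essentially those of Poisson minibatching [ZD19]. High-accuracy sampling from a fixed target with stochastic queries is studied in [CCDR26].

**Posterior concentration.** Section 6.1 uses the prior mass and Hellinger arguments of posterior contraction theory [GGV00, Zha06]. Section 6.3 uses barycentric spanners [AK08], in the manner of elliptical potential arguments for bandits. The link between Hellinger distance and total nonlinearity is, to our knowledge, new.

## 4 Proof overview

**A window stays valid forever.** By Assumption 2, every later posterior lives inside $P_s$. The tangent and weight computed when $f_s$ arrives therefore never need revision.

**The total weight controls the error.** A light function contributes variance about $w_s/K$ to $\hat F_t-F_t$, and is retained with probability at most $Kw_s$. The total variance is $O(S/K)$, and the number retained is $O(KS)$.

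**Nonlinearity is paid for by information.** The truncated second difference of $f_t$ at $\theta_*$ in direction $v$ has expectation $O(h_t(v)+h_t(-v))$. This uses only that likelihoods integrate to one. Assumption 4 transfers the bound from the scale of the window to the scale of the posterior.

**Information shrinks volume.** The posterior lives where $\sum_{s\le t}h_s$ is small. Log-concavity keeps this sum small on the convex hull of that set. Each time enough nonlinearity accumulates, the volume of the hull halves, and this can happen only about $d\log T$ times.

## 5 Proof of the online theorem (Theorem 2.1)

Call $\hat E_t$ *accurate* if $\hat E_t(1)\subseteq E_t(C_0)$ and $E_t(1)\subseteq\hat E_t(C_0)$. By Facts C.1 and C.2, samples from any log-concave density within TV distance $1/2$ of $\pi_t$ give an accurate estimate with probability $1-e^{-\ell}$.

Let $P_s'$ be $P_s$ shrunk by a factor of two about its center.

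### 5.1 Windows and weights

**Lemma 5.1.** Suppose Assumptions 1–3 hold through epoch $t$, and $\hat E_0,\dots,\hat E_{t-1}$ are accurate. Then
$$\pi_t(\Omega_t)\ge1-e^{1-\ell},\qquad \Omega_t\subseteq P_s'\quad(1\le s\le t),\qquad\sum_{s\le t}w_s\le4S .$$

*Proof.* If two families of ellipsoids satisfy $E(1)\subseteq E'(b)$, then $E(a)\subseteq E'(2ab)$ for $a\ge1$. Assumption 2 and accuracy therefore give
$$E_t(\sqrt d\,\ell)\subseteq\Omega_t\subseteq\hat E_{s-1}(C_2\rho^2\sqrt d\,\ell/2)\subseteq P_s'.$$
The last inclusion holds because the unit $\ell_1$ ball contains the Euclidean ball of radius $d^{-1/2}$. The mass bound is Fact C.1(a).

Similarly, $P_s\subseteq E_{s-1}(\lambda)$. Suppose $f_s$ is within $\eta$ of an affine function on $P_s$. For opposite vertices $m\pm b$,
$$r_s(m+b)+r_s(m-b)=f_s(m+b)+f_s(m-b)-2f_s(m)\le4\eta .$$
Both terms on the left are nonnegative. Hence
$$w_s\le4\,\mathrm{nl}(f_s;P_s),\tag{2}$$
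and Assumption 3 finishes the proof. ∎

### 5.2 Bounding the TV error

**Lemma 5.2.** With probability at least $1-e^{-\ell}$, the following holds for Algorithm 1 at every $t$ satisfying the hypotheses of Lemma 5.1:
$$\sum_{s\le t\text{ light}}N_s\le5KS,\qquad\sup_{\Omega_t}|\hat F_t-F_t|\le\varepsilon/4 .$$

*Proof.* Whether the hypotheses hold at epoch $s$ is decided before $N_s$ is drawn. We stop all sums at the first epoch where they fail, and omit terms with $w_s=0$.

For light $s$, let $u_s(x)=r_s(\bar x)/w_s\in[0,1]$, where $\bar x$ is the Euclidean projection of $x$ onto $P_s'$. The set $P_s$ contains the $1/R$-neighborhood of $P_s'$, and $r_s$ is convex with values in $[0,w_s]$ on $P_s$. So $u_s$ is $R$-Lipschitz. Put
$$M_t(x)=\sum_{s\le t\text{ light}}(N_s-Kw_s)u_s(x).$$

If $N\sim\mathrm{Poisson}(\mu)$ and $|z|\le1$, then $\mathbb Ee^{z(N-\mu)}\le e^{\mu z^2}$. For fixed $x$ and $|a|\le1$, the process $\exp(aM_t(x)-a^2K\sum_{s\le t}w_s)$ is therefore a supermartingale. Taking $a=\pm\varepsilon/(80S)$ in Ville's inequality gives
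$$\mathbb P\big(\max_t|M_t(x)|\ge K\varepsilon/10\big)\le2\exp\big(-K\varepsilon^2/(1600S)\big).$$
The same bound with $u_s\equiv1$ gives $\sum N_s\le5KS$.

All the sets $\Omega_t$ lie in the ball of radius $e^{\ell}$ about the origin. This ball has an $\varepsilon/(CSR)$-net of size $e^{O(d\ell)}$, and our choice of $K$ allows a union bound over the net. Since $M_t$ is $9KSR$-Lipschitz, we get $|M_t|\le K\varepsilon/8$ on the whole ball.

On $\Omega_t$ we have $r_s=w_su_s$, so
$$\hat F_t-F_t=\frac{M_t}K+\sum_{s\le t\text{ light}}N_s\Big(-\log\Big(1-\frac{u_s}K\Big)-\frac{u_s}K\Big).$$
The last sum lies between $0$ and $\sum N_s/K^2\le5S/K\le\varepsilon/8$. ∎

*Proof of Theorem 2.1(a).* We argue by induction on $t$. Suppose all earlier estimates are accurate. By Lemma 5.2, $\hat\pi_t$ is at least $e^{-\varepsilon/2}$ times $\pi_t(\cdot\mid\Omega_t)$. Hence
$$\|\hat\pi_t-\pi_t\|_{\rm TV}\le\varepsilon/2+e^{1-\ell}.$$

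By Fact C.1(d), $\hat\pi_t$ satisfies Assumption 1 with $CR$ in place of $R$. The offline sampler therefore reaches error $e^{-\ell}$ with $\mathrm{poly}(d,\ell)$ evaluations of (1). The output is within $\varepsilon$ of $\pi_t$, and $\hat E_t$ is accurate except with probability $\mathrm{poly}(d,\ell)e^{-\ell}$. The failure probabilities sum to at most $\delta$.

At most $4S$ heavy functions and $5KS$ light functions are retained, each with $O(d)$ numbers. This gives the stated costs. ∎

### 5.3 High accuracy

*Proof of Theorem 2.1(b).* Assume the hypotheses of Lemma 5.1. Let $x\sim\pi_t(\cdot\mid\Omega_t)$, and given $x$, draw the counts $N$ as in Algorithm 2. Their joint density is proportional to
$$\mathbf 1_{\Omega_t}(x)\,e^{-F_t(x)}\prod_{s\text{ light}}e^{r_s(x)}\frac{(Kw_s-r_s(x))^{N_s}}{N_s!}.$$
The conditional density of $x$ given $N$ is exactly $\hat\pi_t$. So Algorithm 2 is a Gibbs sampler with stationary law $\pi_t(\cdot\mid\Omega_t)$.

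Let $\mu_s,\mu_s'$ be the Poisson means at two points of $\Omega_t$. They lie in $[(K-1)w_s,Kw_s]$, so
$$\sum_s\big(\sqrt{\mu_s}-\sqrt{\mu_s'}\big)^2\le\frac{\sum_sw_s}{4(K-1)}\le\frac14 .$$
The two laws of $N$ thus have Hellinger affinity at least $e^{-1/8}$, and TV distance at most $\sqrt{1-e^{-1/4}}<1/2$. From any start, $\ell$ rounds bring the chain within $2^{-\ell}$ of stationarity.

To draw $N$, select $\mathrm{Poisson}(K\sum_{\text{light}}w_s)$ light indices independently, with probabilities proportional to $w_s$. Keep each selection with probability $1-r_s(x)/(Kw_s)$. A selection takes $O(\log T)$ time using stored prefix sums. With probability $1-e^{-\ell}$ there are only $O(KS+\ell)$ selections.

In that case $|\hat F_t-F_t|=O(S+\ell)$ on $\Omega_t$. The covariance of $\hat\pi_t$ is then at least $e^{-O(S+\ell)}I$, and Fact C.3 samples from it at cost $\mathrm{poly}(d,S,\ell)$.

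Each sample is therefore within $O(\ell e^{-\ell})$ of $\pi_t$, given everything before it. Couple each of the $T\,\mathrm{poly}(d,\ell)$ samples with an exact one. Induction on the accuracy of $\hat E_t$ and a union bound complete the proof. ∎

## 6 Proof for well-specified models (Theorem 2.2)

Define
$$\Lambda_t(\theta)=\prod_{s=1}^t\frac{p_s(y_s\mid\theta)}{p_s(y_s\mid\theta_*)},\qquad Z_t=\int\Lambda_t\,d\pi_0,\qquad H_t=\sum_{s=1}^th_s ,$$
so that $d\pi_t=\Lambda_t\,d\pi_0/Z_t$. Given the past, the $s$th factor of $\Lambda_t(\theta)$ has mean at most $1$, and its square root has mean $1-h_s(\theta-\theta_*)$. Consequently
$$\Lambda_t(\theta)\quad\text{and}\quad\sqrt{\Lambda_t(\theta)}\,e^{H_t(\theta-\theta_*)}\quad\text{are supermartingales.}\tag{3}$$

Set $A=C(\Delta+d\log(dTR_0\Delta/\delta))$ with $C$ large, and $R_1=3R_0A\sqrt d$. Let
$$G_t=\{v:\|v\|\le R_1,\ H_t(v)\le A\}.$$

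### 6.1 Locating the posterior

**Lemma 6.1.** Under Assumption 5, with probability at least $1-\delta/2$ the following hold for all $s\le t\le T$:

1. $Z_t\ge e^{-\Delta}/8$.
2. $E_t(1)\subseteq E_s(5A\sqrt d)$.
3. $\pi_t(\theta_*+G_t)\ge0.98$.
4. Assumption 1 holds with $\log R=O(A)$.

*Proof.* **Statement 1.** If $\|\theta-\theta_*\|\le r$, then $\mathbb E\sqrt{\Lambda_t(\theta)}\ge1-TR_0r$. Hence $\mathbb E(1-\sqrt{\Lambda_t(\theta)})^2\le2TR_0r$, and
$$\mathbb P(\Lambda_t(\theta)<1/4)\le8TR_0r .$$
Apply Markov's inequality to the prior mass of such $\theta$, and take a union bound over $t$. Except with probability $\delta/10$, we have $\Lambda_t\ge1/4$ on half the prior mass of this ball, and also at the $2d$ points $\theta_*\pm re_j$. The first property gives Statement 1.

**Statement 2.** By (3) and Fact C.1(a),
$$\mathbb E\int_{E_s(A\sqrt d)^c}\Lambda_t\,d\pi_0\le\mathbb E\big[Z_s\,\pi_s(E_s(A\sqrt d)^c)\big]\le e^{1-A}.$$
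Use Markov's inequality, a union bound over $s\le t$, and Statement 1. Except with further probability $\delta/10$, we get $\pi_t(E_s(A\sqrt d))\ge0.99$. Fact C.1(c) gives $E_t(1/4)\subseteq E_s(A\sqrt d)$, which implies Statement 2.

Taking $s=0$ also shows that $\pi_t(\mathcal B)\ge0.99$, where $\mathcal B$ is the ball of radius $R_1$ about $\theta_*$.

**Statement 3.** We first bound $\Lambda_t$ on $\mathcal B$. Let $Q$ be the convex hull of the points $\theta_*\pm re_j$. By log-concavity, $\Lambda_t\ge1/4$ on $Q$. For $\theta\in\mathcal B$ it follows that $\Lambda_t\ge\sqrt{\Lambda_t(\theta)}/2$ on $(\theta+Q)/2$, a subset of $\mathcal B$ of volume $r^d/d!$.

On the other hand, $\mathbb E\int_{\mathcal B}\Lambda_t(\theta)\,d\theta\le\mathrm{vol}(\mathcal B)$. So, except with probability $\delta/10$, for all $t$,
$$\sup_{\mathcal B}\sqrt{\Lambda_t}\le\frac{20(T+1)\,d!\,\mathrm{vol}(\mathcal B)}{\delta r^d}\le e^{A/4}.\tag{4}$$

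By (3), except with probability $\delta/10$, we also have $\int\sqrt{\Lambda_t}\,e^{H_t(\theta-\theta_*)}d\pi_0\le10(T+1)/\delta$ for all $t$. Therefore
$$\pi_t\big(\mathcal B\setminus(\theta_*+G_t)\big)\le8e^{\Delta}\,e^{A/4}\,e^{-A}\cdot10(T+1)/\delta\le0.01 .$$

**Statement 4.** The upper bounds follow from Statement 2 with $s=0$. Let $\sigma^2$ be the least eigenvalue of $\Sigma_t$. Some slab of width $6\sigma$ has $\pi_t$-mass at least $8/9$. By (4) and Statement 1, its prior mass is at least $e^{-O(A)}$. By Fact C.1(b), its prior mass is at most $6\sigma R_0$. Hence $\sigma\ge e^{-O(A)}$. ∎

### 6.2 Two inequalities for log-concave likelihoods

Let $\chi_t(v)=f_t(\theta_*+v)+f_t(\theta_*-v)-2f_t(\theta_*)\in[0,\infty]$.

**Lemma 6.2.** With expectations taken over $y_t$ given the past:

**(a)** $\mathbb E\min\{1,\chi_t(v)\}\le6\big(h_t(v)+h_t(-v)\big)$.

**(b)** If $v$ is a convex combination of $v_1,\dots,v_k$, then $h_t(v)\le13\sum_jh_t(v_j)$.

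*Proof.* Put $\xi_v=\sqrt{p_t(y_t\mid\theta_*+v)/p_t(y_t\mid\theta_*)}$. Since $\mathbb E\xi_v^2\le1$,
$$\mathbb E(1-\xi_v)=h_t(v),\qquad\mathbb E(1-\xi_v)^2\le2h_t(v).$$

For (a), note that $e^{-\chi_t(v)/2}=\xi_v\xi_{-v}$ and
$$1-\xi_v\xi_{-v}=(1-\xi_v)+(1-\xi_{-v})-(1-\xi_v)(1-\xi_{-v}).$$
By Cauchy–Schwarz, the right side has mean at most $2(h_t(v)+h_t(-v))$. Now use $\min\{1,\chi\}\le3(1-e^{-\chi/2})$.

For (b), write $v=\sum\alpha_jv_j$ and $Y=\sum_j(1-\xi_{v_j})^2$. We claim that
$$\xi_v\ge\prod_j\xi_{v_j}^{\alpha_j}\ge\sum_j\alpha_j\xi_{v_j}-6Y .$$
The first inequality is log-concavity. If $Y<1/4$, the second follows from $e^z\ge1+z$ and from $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. If $Y\ge1/4$, it follows from $\sum\alpha_j\xi_{v_j}\le1+\sqrt Y\le6Y$. Taking expectations gives (b). ∎

### 6.3 Bounding the total nonlinearity

*Proof of Theorem 2.2.* Lemma 6.1 supplies Assumptions 1 and 2, and so fixes $\lambda=\mathrm{poly}(d,A,\log(1/\varepsilon))$. It remains to verify Assumption 3.

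Let $B_t=\mathrm{conv}(G_t\cup-G_t)$. These symmetric convex sets decrease with $t$. Each contains the ball of radius $1/(R_0T)$ and lies in the ball of radius $R_1$. Carathéodory's theorem, Lemma 6.2(b) and Assumption 4 with $a=-1$ give
$$H_t\le13(d+1)DA\quad\text{on }B_t.\tag{5}$$

**Step 1: phases.** At the start $s$ of a phase, choose $b_1,\dots,b_d\in G_s$ whose absolute determinant is at least half the supremum over such choices. By Cramer's rule,
$$B_s\subseteq\mathrm{conv}\{\pm2d\,b_j\}.\tag{6}$$
The phase ends, and the next one starts, at the first $t>s$ for which some $j$ has
$$H_t(b_j)>A':=52d^2(d+1)D^2A .$$
Within a phase, $\sum_th_t(b_j)\le A'+1$ for each $j$.

**Step 2: there are $O(A)$ phases.** Suppose a phase runs from $s$ to $t$, and $H_t(b_j)>A'$. By Assumption 4 and (5), $b_j/(2d)\notin B_t$. So there is a unit vector $u$ with
$$B_t\subseteq B_s\cap\{x:|\langle u,x\rangle|\le\langle u,b_j\rangle/(2d)\}.$$

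Let $V$ be the $(d-1)$-dimensional volume of $B_s\cap u^\perp$. By symmetry and the Brunn–Minkowski inequality, this is the largest section orthogonal to $u$. Hence $\mathrm{vol}(B_t)\le V\langle u,b_j\rangle/d$.

The set $B_s$ contains the two cones over this section with apexes $\pm b_j$, so $\mathrm{vol}(B_s)\ge2V\langle u,b_j\rangle/d$. The volume thus halves in each completed phase. There are at most $1+d\log_2(R_1R_0T)=O(A)$ phases.

**Step 3: summing.** For an epoch $t$, use the basis of its phase, which was chosen before $y_t$ was drawn. Define
$$\eta_t=\min\Big\{1,\sum_j\chi_t(10d\lambda\,b_j)\Big\}.$$
By Lemma 6.2(a) and Assumption 4, its conditional mean $\bar\eta_t$ is at most $12D(10d\lambda)^2\sum_jh_t(b_j)$. Steps 1 and 2 give, on every sample path,
$$\sum_t\bar\eta_t\le S_0=O(D^3d^6\lambda^2A^2).$$
Since $\eta_t\in[0,1]$, the process $\exp\sum_{s\le t}(\eta_s-2\bar\eta_s)$ is a supermartingale. So $\sum_t\eta_t\le2S_0+\log(2/\delta)$ with probability at least $1-\delta/2$.

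**Step 4: from second differences to nonlinearity.** On the event of Lemma 6.1, Fact C.1(c) gives $E_{t-1}(1/4)\subseteq\theta_*+\overline{B_{t-1}}$. With (6), this yields
$$E_{t-1}(\lambda)\subseteq\theta_*+5\lambda\overline{B_{t-1}}\subseteq\theta_*+\mathrm{conv}\{\pm10d\lambda\,b_j\}.$$
If $\eta_t<1$, then $f_t$ is finite on this polytope. Subtract a tangent at $\theta_*$. The remainder is convex, nonnegative and at most $\eta_t$ at every vertex. Therefore $\mathrm{nl}(f_t;E_{t-1}(\lambda))\le\eta_t$, and Assumption 3 holds with $S=\min\{T,\,2S_0+\log(2/\delta)\}$. ∎

## 7 Proof for generalized linear models (Theorem 2.3)

In this section $\ell=C\log(dTR_0/\varepsilon)$, $S=CDd\ell^3$ and $K=CS/\varepsilon^2$. We make two changes to Algorithm 1.

First, the window is the slab
$$P_t=\{x:|\langle a_t,x-\hat m_{t-1}\rangle|\le\gamma_t\},\qquad\gamma_t=C_1\ell\max\{\hat\sigma_t,e^{-\ell}\},$$
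where $\hat\sigma_t^2=a_t^\top\hat\Sigma_{t-1}a_t$. The weight is computed at the two points $\hat m_{t-1}\pm\gamma_ta_t$.

Second, $\Omega_t=\mathbb R^d$. In (1) we set $-\log z=+\infty$ for $z\le0$, so $\hat F_t$ is still convex.

Let $\mathcal F_t$ be the history through epoch $t$, including the algorithm's coins. The law of $\theta_*$ given $\mathcal F_t$ is $\pi_t$. We stop the process if an estimate $\hat E_t$ is inaccurate. Until then, Fact C.1(a) in dimension one gives
$$\mathbb P(\theta_*\notin P_t'\mid\mathcal F_{t-1},a_t)\le e^{-10\ell}.\tag{7}$$

Take $\delta=e^{-\ell}$ in Assumption 5. The support of $\pi_0$ can be partitioned into $e^{O(d\ell)}$ sets of diameter at most $r$. So the prior mass condition holds with $\Delta=O(d\ell)$, except with probability $e^{-\ell}$, and Lemma 6.1 applies.

### 7.1 Bounding the total weight

If $\theta_*\in P_t$, then $P_t$ lies in the slab of half-width $2\gamma_t$ about $\theta_*$. By (2) and the argument of Step 4 above,
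$$w_t\le4\min\{1,\chi_t(2\gamma_ta_t)\}.$$
If $\hat\sigma_t\le e^{-\ell}$, the right side has mean at most $1/T$, by Lemma 6.2(a) and Assumption 5.

Otherwise, let $\theta'$ be an independent draw from $\pi_{t-1}$. By Fact C.1(b) and (7), with probability at least $1/3$,
$$c\hat\sigma_t\le|\langle a_t,\theta'-\theta_*\rangle|\le2\gamma_t .$$
On this event, Assumption 4 gives $h_t(\pm2\gamma_ta_t)\le CD\ell^2h_t(\theta'-\theta_*)$.

Let $\bar h_t$ be the squared Hellinger distance between $p_t(\cdot\mid\theta_*)$ and the predictive density $\int p_t(\cdot\mid\theta)\,d\pi_{t-1}$. Given the past, $\theta'$ and $\theta_*$ have the same law. The triangle inequality therefore gives $\mathbb Eh_t(\theta'-\theta_*)\le4\,\mathbb E\bar h_t$. Altogether,
$$\mathbb Ew_t\le CD\ell^2\,\mathbb E\bar h_t+2/T .$$

Given $\theta_*$, the process $\sqrt{Z_t}\exp(\sum_{s\le t}\bar h_s)$ is a supermartingale. By Statement 1 of Lemma 6.1, $\sum_t\bar h_t=O(d\ell)$ except with probability $O(e^{-\ell})$. The sum never exceeds $T$, so its mean is $O(d\ell)$. By Markov's inequality, $\sum_tw_t\le S$ with probability $0.99$.

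Until this budget is exceeded, the expected number of retained observations is at most $S+KS$. This gives the claimed count, with a further failure probability of $0.01$.

### 7.2 Bounding the TV error

Let $L_t$ be the product, over light $s\le t$ with $w_s>0$, of the factors
$$e^{r_s(\theta_*)}\Big(1-\frac{r_s(\theta_*)}{Kw_s}\Big)^{N_s}.$$
Omit all factors from the first epoch at which a light window misses $\theta_*$, the total weight exceeds $S$, or the process stops.

Given $\theta_*$ and everything before $N_s$, each factor has mean $1$ and second moment at most $e^{w_s/K}$. Thus $L_t$ is a martingale with $\mathbb E(L_T-1)^2\le e^{S/K}-1$. By Doob's inequality, $U=\max_t|L_t-1|$ satisfies $\mathbb EU^2\le(\varepsilon/1000)^2$.

Let $W_t(\alpha)$ be the intersection of the light windows up to time $t$, each dilated by $\alpha$ about its center. Let $q_t=e^{-\hat F_t}/\int e^{-F_t}$. Let $\mathcal E$ be the event that $\theta_*\notin P_s'$ for some $s$ before the process stops. While the process runs within its budget,
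$$\int_{W_t(1)}|q_t-\pi_t|\le\mathbb E[U\mid\mathcal F_t],\tag{8}$$
$$\int_{W_t(1)\setminus W_t(1/2)}q_t\ +\ \pi_t\big(W_t(1/2)^c\big)\le\mathbb E[(2+U)\mathbf 1_{\mathcal E}\mid\mathcal F_t].\tag{9}$$
The right sides are nonnegative martingales, and $\mathbb P(\mathcal E)\le Te^{-10\ell}$ by (7). By Cauchy–Schwarz and the maximal inequality, with probability $0.98$ they stay below $\varepsilon/10$ and $e^{-4\ell}$ respectively.

It remains to control $q_t$ outside $W_t(1)$, where discarded functions may be far from affine. By Prékopa's theorem,
$$\psi(\alpha)=\int_{W_t(\alpha)}q_t$$
is log-concave in $\alpha$. By (8) and (9), $\psi(1)/\psi(1/2)\le1+2e^{-4\ell}$. Since $\gamma_s\ge e^{-\ell}$, the set $W_t(e^{2\ell})$ contains the support of $\pi_0$. Hence
$$\int q_t=\psi(e^{2\ell})\le\psi(1)\,(1+2e^{-4\ell})^{2e^{2\ell}}\le\psi(1)(1+\varepsilon/10).$$

It follows that $\int|q_t-\pi_t|\le\varepsilon/2$, and so $\|\hat\pi_t-\pi_t\|_{\rm TV}\le\varepsilon/2$. Statement 4 of Lemma 6.1 and Facts C.1–C.3 show that Step 5 runs in polynomial time and produces an accurate $\hat E_t$, except with probability $\mathrm{poly}(d,\ell)e^{-\ell}$. So the process does not stop early. All failure probabilities together are below $0.1$. ∎

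## 8 Discussion and future work

**Exponents.** The general polynomial is far too large for practical use. We do not know whether the dependence $d^2/\varepsilon^2$ in Theorem 2.3 is optimal. Theorem 2.4(a) shows that some power of $D$ is needed, but does not identify it.

**Misspecification.** Theorem 2.1 assumes no statistical model, while Theorem 2.2 uses well-specification throughout. Verifying Assumptions 2 and 3 for misspecified models requires other arguments.

**Changing parameters.** A Kalman filter also tracks a moving state. In that setting the total information can grow linearly with $T$, so retained observations must eventually be forgotten. Extending the results to log-concave state-space models is open.

## A Examples where the assumptions hold

**The setting of [LMV19].** There, each $f_t$ with $t\ge1$ is $L$-smooth and $F_t$ is $L(t+t_0)$-smooth. The second moment of $\pi_t$ about its mode is at most $\Gamma^2/(t+t_0)$. The mode moves by at most $\mathfrak D/\sqrt{t+t_0}$ while $t$ doubles.

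The Cramér–Rao inequality gives $\Sigma_t\succeq I/(L(t+t_0))$. Summing the drift over doublings gives Assumption 2 with $\rho=O(1+\sqrt L(\Gamma+\mathfrak D\log 2T))$. It also gives Assumption 1, with $R$ polynomial in $T$, these parameters, $1/t_0$ and the norm of the initial mode. Finally, smoothness gives
$$\mathrm{nl}(f_t;E_{t-1}(\lambda))\le L\lambda^2\Gamma^2/(t-1+t_0),$$
so $S=O(1+L\lambda^2\Gamma^2\log T)$.

**Location families.** Let the noise have log-concave density $q$. The affinity $u\mapsto\int\sqrt{q(y)q(y-u)}\,dy$ is even, and log-concave by Prékopa's theorem. So $h_t(av)$ is even in $a$ and nondecreasing in $|a|$. Translation invariance and the triangle inequality give $h_t(nv)\le n^2h_t(v)$ for integers $n$. Thus $h_t(av)\le\lceil|a|\rceil^2h_t(v)\le4a^2h_t(v)$.

**Bounded likelihood ratios.** Suppose $p_t(y\mid\theta)\le Mp_t(y\mid\theta_*)$. In the notation of Lemma 6.2, $\mathbb E\xi_v^2=1$ for every $v$. Fix $|a|\ge1$, and write $\xi=\xi_v$ and $\zeta=\min\{\sqrt M,\xi^a\}$. Log-concavity gives $\xi_{av}\le\zeta$.

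Both $(\zeta-1)^2$ and $\zeta^2-1-a(\xi^2-1)$ are at most $CMa^2(\xi-1)^2$. When $|a(\xi-1)|\le1/2$ this is Taylor's theorem. Otherwise it follows from $\zeta^2\le M$ and $|a(\xi^2-1)|\le5a^2(\xi-1)^2$. Taking expectations gives
$$\mathbb E(\zeta-1)^2\le CMa^2h_t(v),\qquad\mathbb E(\zeta-\xi_{av})^2\le\mathbb E\zeta^2-1\le CMa^2h_t(v).$$
Hence $2h_t(av)=\mathbb E(\xi_{av}-1)^2\le CMa^2h_t(v)$.

**Logistic regression with random covariates.** As in [LMV19], suppose the covariates satisfy $\|u\|\le B$ and $\mathbb E[uu^\top\mathbf 1_{|\langle u,\theta_*\rangle|\le2}]\succeq\sigma I$. The squared Hellinger distance between Bernoulli laws with logits $z$ and $z+s$ is at most $\min\{1,s^2\}$. When $|z|\le2$, it is at least $c\min\{1,s^2\}$. Therefore
$$\frac{c\sigma}{B^2}\min\{1,B^2\|v\|^2\}\le h_t(v)\le\min\{1,B^2\|v\|^2\},$$
and $D=O(B^2/\sigma)$.

## B Hardness

*Proof of Theorem 2.4(a).* Take a standard Gaussian prior, and let $p=c_0/T$ for a small constant $c_0$. In dimension $O(\log^3T)$ there are unit vectors $u_1,\dots,u_{2T}$ with $|\langle u_j,u_k\rangle|\le1/\log(1/p)$ for $j\ne k$. Experiment $j$ returns $1$ with probability
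$$q_j(\theta)=\big(1+e^{-2\tau(\langle u_j,\theta\rangle-\tau)}\big)^{-1},$$
where $\tau$ is chosen so that the prior mean of $q_j$ is $p$.

For $g\sim N(0,1)$,
$$\tfrac12\mathbb P(g>\tau)\le p\le\mathbb P(g>\tau)+\mathbb E\big[e^{2\tau(g-\tau)}\mathbf 1_{g\le\tau}\big]=2\,\mathbb P(g>\tau).$$
So $\tau^2=(2+o(1))\log T$ and $\mathbb Eq_j^2\ge p/8$. For $j\ne k$ and $\beta=|\langle u_j,u_k\rangle|$, Gaussian hypercontractivity gives
$$\mathbb Eq_jq_k\le\|q_j\|_{1+\beta}\|q_k\|_{1+\beta}\le e^2p^2.$$

Run the experiments in a set $J$ of size $T$, with $\theta_*=0$. Likelihood ratios are at most $1+e^{2\tau^2}$, so $D=T^{O(1)}$. With probability $1-o(1)$ every response is $0$. The posterior $\pi_J$ is then the prior times $\prod_{j\in J}(1-q_j)$, with normalizer in $[1-c_0,1]$.

There are $2^{\Omega(T)}$ sets $J$ with pairwise differences $|J\setminus J'|\ge T/4$. For two of them, let $\phi=\sum_{j\in J\setminus J'}q_j$. For small $c_0$,
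$$\mathbb E_{\pi_{J'}}\phi-\mathbb E_{\pi_J}\phi\ge|J\setminus J'|\Big(p-e^2Tp^2-\frac{7p}{8(1-c_0)}\Big)\ge\frac{c_0}{64}.$$
The second moment of $\phi$ is $O(c_0)$ under both posteriors. By Cauchy–Schwarz, their TV distance is at least an absolute constant. An accurate summary therefore identifies $J$, and Fano's inequality gives the bound. ∎

*Proof of Theorem 2.4(b).* Let $T$ be even, $d=\lceil\log^2T\rceil$ and $N=T^3$. Let $\pi_0$ be uniform on the unit ball. Choose independent uniform unit vectors $u_1,\dots,u_N$ and reveal them to the algorithm. Cap $j$ is the part of the ball where $\langle u_j,x\rangle\ge\tau$, with $\tau$ chosen so that $\mathbb P(\langle u_1,e_1\rangle\ge\tau)=1/(2N)$.

Independently, with probability $1/2$, assign each cap to a uniformly random index $i\le T/2$. The constraint $f_i$ is the ball with the caps assigned to $i$ removed. Set $f_t=0$ for $t>T/2$. At least half the ball always remains, so Fact C.1(d) gives Assumptions 1 and 2.

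A point of norm at least $1-1/d$ lies in a given cap with probability $\Theta(1/N)$. So, averaged over instances, a sample from $\pi_T$ lies in some cap with probability at least a constant $c_1$. Half-spaces have VC dimension $d+1$. By the standard relative deviation bound, with probability $1-1/T$ no point lies in more than $k=O(d\log T)$ caps.

A query outside the ball returns a hyperplane separating it from the ball. For a query to $f_i$ inside the ball, we reveal which caps containing that point are assigned to $i$. This can only help the algorithm. Call a cap *examined* once $T/4$ different constraints have been queried at points in it.

The last $T/2$ outputs can be coupled with independent samples from $\pi_T$ so that each differs with probability at most $\varepsilon_0$. In expectation, at least $(c_1-\varepsilon_0)T/2$ of them lie in a cap. Charge each such output to the first cap containing it.

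Given the transcript, an unexamined cap has been removed with probability at least $1/3$. An output in a removed cap is an error. So at most $3\varepsilon_0T/2$ outputs are charged to unexamined caps in expectation.

The expected number of pairs of exact samples that share a cap is at most $T^2/N$. For small $\varepsilon_0$, the outputs are therefore charged to $\Omega(T)$ distinct examined caps in expectation. Each query touches at most $k$ caps, so $\Omega(T^2/k)$ queries are needed in expectation. ∎

## C Miscellaneous inequalities

**Fact C.1.** Let $\mu,\nu$ be log-concave densities on $\mathbb R^d$, with ellipsoids $E_\mu,E_\nu$.

**(a)** $\mu(E_\mu(u\sqrt d))\ge1-e^{1-u}$ for $u\ge1$.

**(b)** A one-dimensional marginal with standard deviation $\sigma$ has density at most $1/\sigma$. It has mass at least $1/e$ on each side of its mean.

**(c)** A closed convex set of $\mu$-mass at least $0.9$ contains $E_\mu(1/4)$.

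**(d)** If $\|\mu-\nu\|_{\rm TV}\le1/2$, then $E_\nu(1)\subseteq E_\mu(C)$.

*Proof.* Parts (a) and (b) are in [LV07, Section 5]. By (b), any half-space meeting $E_\mu(1/4)$ has mass at least $1/e-1/4>0.1$, which gives (c).

For (d), project onto any direction. The interval $m_\mu\pm3\sigma_\mu$ has $\mu$-mass at least $8/9$, and hence $\nu$-mass at least $7/18$. By (b), $\sigma_\nu\le16\sigma_\mu$. By Chebyshev's inequality, $m_\nu$ is within $2\sigma_\nu$ of the interval. ∎

**Fact C.2.** Given $\mathrm{poly}(d,\log(1/\eta))$ independent samples from a log-concave $\mu$, the empirical ellipsoids satisfy $\hat E(1)\subseteq E_\mu(2)$ and $E_\mu(1)\subseteq\hat E(2)$ with probability at least $1-\eta$.

This is the standard covariance estimate. It follows from truncation by Fact C.1(a) and the matrix Chernoff bound.

**Fact C.3 (Offline sampler [GLS88, LV06]).** Let $\mu\propto e^{-V}$ be log-concave, with $\|m_\mu\|\le e^L$ and $e^{-L}I\preceq\Sigma_\mu\preceq e^LI$. Given $L$ and an oracle for $V$ as in Section 2.1, one can sample from $\mu$ to TV error $\eta$ using $\mathrm{poly}(d,L,\log(1/\eta))$ operations and oracle calls.

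The ellipsoid method finds an approximate minimizer and rounds a level set of $V$. The sampler of [LV06] then applies.
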